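\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\xQ}{x_{\mathrm Q}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{Scaling Laws of In-Context Learning via Regularized Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent probabilistic model of in-context learning (ICL) predicts that the excess risk at a query decays as $r/n$, where $n$ is the number of demonstrations and $r$ compares their Fisher information with that of the query. The prediction requires far more demonstrations than parameters and a model that is never highly confident. This work removes both restrictions for softmax models. Under a Gaussian task prior, a regularized form of $r/n$ gives the optimal risk of every prompt, up to factors independent of $n$, the dimension, and the vocabulary. It is exact in the limit of small leverage. When confident tasks are likely enough, the $1/n$ law fails. The optimal risk is $n^{-\gamma+o(1)}$ under priors with exponential tails, with an explicit exponent $\gamma$ that measures the similarity between the demonstrations and the query. For finitely many distinct inputs, we also obtain the exact order of the worst-case risk.
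\end{abstract}

\section{Introduction}
In in-context learning (ICL), a large language model (LLM) answers a query after reading some solved examples, called demonstrations. Two regularities have been observed in experiments. Demonstrations whose embeddings are close to that of the query work better \cite{LiuShe}. Moreover, the loss often falls as a power of the number of demonstrations, with an exponent that varies between settings \cite{Anil,Arora}.

A common theoretical view is that a pre-trained LLM performs Bayesian inference on a latent task \cite{Xie}. This view yields bounds on the loss averaged along a sequence of examples \cite{Jeon}. To study a given query and a given prompt, Liu, Tang, and Huang \cite{Source} modeled the answers by a family with $K$ parameters. They showed that the expected excess risk (EER) of maximum likelihood is asymptotically $r/n$, where $r$ is a trace ratio of Fisher information matrices (FIMs). The same trace governs well-specified covariate shift \cite{Shimodaira,Ge}.

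These results concern a late stage of learning. The remainder in \cite{Source} is of order $K^3n^{-3/2}$, and the bounds of \cite{Ge} need a polynomial burn-in. Even with jackknife bias correction, the guarantees of \cite{Lin} need $n\gg K^{3/2}$. Exact formulas with $n$ proportional to $K$ are known for random designs with independent entries \cite{Barbier}. In addition, \cite{Source} assumes that the curvature of the likelihood is bounded below on the whole parameter set. No softmax model with unrestricted parameters has this property, because its FIM vanishes as its answers become confident.

Rates other than $1/n$ have been derived from infinitely many features with Zipf frequencies \cite{Hutter}, from assumed transfer or smoothness exponents \cite{Hanneke,Zhu}, and from the dynamics of gradient descent \cite{Kuhn}. These works do not compute the optimal exponent at a query from the embeddings in the prompt.

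In this work, we determine the optimal EER in the softmax model of \cite{Source}, without a curvature assumption. Our contributions are as follows:
\begin{itemize}
\item we prove a power law for the optimal EER under task priors with exponential tails and give its exponent, which in basic binary examples is $\min\{1,1/(B\sin\vartheta)\}$ for logit scale $B$ and an angle $\vartheta$ between the query and the demonstrations;
\item we find the exact order of the worst-case EER for finitely many distinct inputs, and use Newton polytopes to decide when it vanishes; and
\item we prove a two-sided formula for the optimal EER under Gaussian priors, valid for every prompt, every dimension, and every vocabulary, including $n\ll K$.
\end{itemize}

The upper bound in the last result starts from the Brascamp--Lieb inequality \cite{BL}. The lower bound is a weighted van Trees inequality \cite{Gill}, and weights given by an inverse FIM were used in \cite{Aharon}. The new steps are dimension-free estimates that make the two bounds meet. The exponents draw on ideas from weighted least squares with extreme weights \cite{Stewart}, moduli of continuity \cite{Donoho}, and the normal fans of exponential families \cite{Rinaldo}.

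\textit{Notation}: We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, $\|v\|_A^2=v\T Av$, and $t_\pm=\max\{\pm t,0\}$. The semi-definite order is $\preceq$. The constant $C$ may change between lines, and $a\asymp a'$ means $a'/C\le a\le Ca'$. In Theorem~\ref{thm:finite} and its proof, $C$ is universal. Elsewhere it may depend on the model, the prior, and the input sequence, but not on $n$ or the task.

\section{Problem Formulation}
The answer set $\mathcal Y$ has $m<\infty$ elements. Given a task $\alpha\in\R^K$ and an input $x$, the answer has distribution
\begin{equation}\label{eq:model}
P^{(\alpha)}(y|x)=P_Y(y)\exp\bigl(\alpha\T f(x,y)-b(\alpha,x)\bigr),
\end{equation}
where $P_Y$ is a positive distribution, $f$ is the pre-trained embedding, and $b$ normalizes. The inputs $x_1,\dots,x_n$ and the query $\xQ$ are fixed. The answers $Y_1,\dots,Y_n$ are independent given $\alpha$. Write $Q_\alpha=P^{(\alpha)}(\cdot|\xQ)$.

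A learner maps the answers to a distribution $\hat Q$ on $\mathcal Y$. Its EER at $\alpha$ is the expected Kullback--Leibler divergence $\E_\alpha\KL(Q_\alpha\|\hat Q)$. The optimal EER under a task prior $\pi$ and the optimal worst-case EER are
\begin{align*}
\ell_n(\pi)&=\inf_{\hat Q}\int\E_\alpha\KL(Q_\alpha\|\hat Q)\,\pi(d\alpha),\\
\ell_n^*&=\inf_{\hat Q}\sup_{\alpha\in\R^K}\E_\alpha\KL(Q_\alpha\|\hat Q).
\end{align*}
The first infimum is attained by the posterior mean of $Q_\alpha$. Thus $\ell_n(\pi)$ is the EER of an ideal LLM that minimizes the logarithmic loss on tasks drawn from $\pi$.

A \emph{contrast} $k$ of an input $x$ is a pair $\{y,y'\}$ of distinct answers. Its vector (with either sign), weight, and gap are
\begin{align*}
d_k&=f(x,y)-f(x,y'),\\
w_k(\alpha)&=P^{(\alpha)}(y|x)\,P^{(\alpha)}(y'|x),\\
g_k(u)&=2\max_{y''}u\T f(x,y'')-u\T\bigl(f(x,y)+f(x,y')\bigr).
\end{align*}
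The FIM $J(\alpha;x)=\nabla^2b(\alpha,x)$ is the covariance of $f(x,Y)$. Hence
\begin{equation}\label{eq:fim}
J(\alpha;x)=\sum_{k\text{ of }x}w_k(\alpha)\,d_kd_k\T,\qquad w_k(\alpha)\asymp e^{-g_k(\alpha)},
\end{equation}
where the constant depends only on $\min_yP_Y(y)$. The letter $q$ always denotes a contrast of $\xQ$ with $d_q\ne0$. We assume that one exists, since otherwise all optimal risks are zero.

For a matrix $\Lambda\succ0$, let $H(\alpha)=\Lambda+\sum_{i=1}^nJ(\alpha;x_i)$ and
\begin{equation}\label{eq:phi}
\phi_n(\alpha)=\frac12\tr\{J(\alpha;\xQ)H^{-1}\}=\frac12\sum_qw_q\|d_q\|_{H^{-1}}^2 .
\end{equation}
Setting $\Lambda=0$ would give the quantity $r/n$ of \cite{Source}.

Section~\ref{sec:asym} uses the two assumptions below, in which an input $x$ is identified with the tuple $(f(x,y))_{y\in\mathcal Y}$. Section~\ref{sec:finite} uses neither.
\begin{enumerate}
\item[1.] (bounded embeddings) The inputs $x_1,x_2,\dots$ lie in a compact set $\cS$. The query need not belong to $\cS$.
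\item[2.] (coverage) Every nonempty relatively open $\mathcal O\subseteq\cS$ satisfies $\liminf_n\#\{i\le n:x_i\in\mathcal O\}/n>0$.
\end{enumerate}
They hold when finitely many inputs are repeated in turn. They also hold almost surely for a stationary ergodic input sequence whose marginal has compact support $\cS$.

\section{Asymptotic Exponent of EER}\label{sec:asym}
For $u\in\R^K$, let $U_\theta(u)$ be the span of the vectors $d_k$ over all contrasts $k$ of inputs in $\cS$ with $g_k(u)<\theta$. Define
\begin{align}
s_q(u)&=\inf\{\theta>0:d_q\in U_\theta(u)\}\in[0,\infty],\\
\Gamma(u)&=\min_q\bigl\{g_q(u)+(1-s_q(u))_+\bigr\}.
\end{align}
Both $g_q$ and $s_q$ are positively homogeneous. For a positively homogeneous $h\ge0$, define the \emph{EER exponent}
\begin{align}
\gamma(h)&=\inf_u\{h(u)+\Gamma(u)\}\nonumber\\
&=\min\Bigl\{1,\ \inf_{q,u:\,s_q(u)>0}\frac{h(u)+g_q(u)}{s_q(u)}\Bigr\}.\label{eq:gamma}
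\end{align}
The second expression follows by minimizing along each ray.

\begin{theorem}\label{thm:bayes}
Let Assumptions 1 and 2 hold.
\begin{enumerate}
\item[(i)] Let $h:\R^K\to\R$ be convex, positively homogeneous, and positive away from $0$. If $\pi$ is a continuous positive density with $\log\pi(\alpha)=-h(\alpha)+o(\|\alpha\|)$ as $\|\alpha\|\to\infty$, then
\begin{equation}
\ell_n(\pi)=n^{-\gamma(h)+o(1)}.
\end{equation}
\item[(ii)] If $\pi_n=\mathcal N(0,B_n^2I)$ and $(\log n)/B_n^2\to\tau\in(0,\infty)$, then
\begin{equation}\label{eq:gauss}
-\frac{\log\ell_n(\pi_n)}{\log n}\to\inf_u\Bigl\{\frac\tau2\|u\|^2+\Gamma(u)\Bigr\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\begin{remark}
At a task $\alpha$, about $e^{s_q(\alpha)}$ demonstrations pass before the answers that reveal $\alpha\T d_q$ have appeared. Until then, this contrast costs about $e^{-g_q(\alpha)}$, and the task has prior weight about $e^{-h(\alpha)}$. Formula~\eqref{eq:gamma} balances these three effects. A rate slower than $1/n$ arises because different tasks dominate the risk at different $n$.

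Part (i) covers Laplace priors and proper conjugate priors. Only the tail matters, so $\pi$ may be multimodal. The lower bounds do not use Assumption 2. Therefore, no other fixed sequence of inputs from $\cS$ has a better exponent.
\end{remark}

Next, consider binary answers. Each input then has a single contrast, with vector $d(x)$ and gap $|u\T d(x)|$.

\begin{corollary}\label{cor:angle}
Let $m=2$ and $K\ge2$. Suppose that all $d(x)$ are unit vectors and that $d(\xQ)$ lies in the span of $d(\cS)$. Put
\[
D=\max\{s_q(u):\|u\|=1,\ u\T d(\xQ)=0\}.
\]
\begin{enumerate}
\item[(i)] If $h(u)=\|u\|/B$, then $\gamma(h)=\min\{1,1/(BD)\}$.
\item[(ii)] The limit in~\eqref{eq:gauss} is $\tau/(2D^2)$ if $\tau\le D^2$, and $1-D^2/(2\tau)$ otherwise.
\item[(iii)] Suppose that $d(\cS)$ is a linearly independent set $\{d_j\}$ and $d(\xQ)=\sum_ja_jd_j$. Then $D=\max_{j:a_j\ne0}\sin\vartheta_j$, where $\vartheta_j$ is the angle between $d_j$ and $d(\xQ)$.
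\item[(iv)] Suppose that $d(\cS)$ is a spherical cap of angular radius $\omega\in(0,\pi/2)$ whose center makes an angle $\vartheta\le\pi/2$ with $d(\xQ)$. Then $D=\sin\bigl((\vartheta-\omega)_+\bigr)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
All gaps are $1$-Lipschitz, and hence so is $s_q$. Projecting $u$ onto $d(\xQ)^\perp$ lowers $g_q$ by $|u\T d(\xQ)|$, lowers $s_q$ by at most the same amount, and does not increase $\|u\|$. For increasing $\psi$, it follows that
\[
\inf_u\{\psi(\|u\|)+\Gamma(u)\}=\inf_{t\ge0}\{\psi(t)+(1-Dt)_+\}.
\]
Taking $\psi(t)=t/B$ and $\psi(t)=\tau t^2/2$ gives (i) and (ii). In (iii), $s_q(u)=\max_{j:a_j\ne0}|u\T d_j|$, which gives the claim.

In (iv), every nonempty relatively open part of the cap spans $\R^K$. Thus $s_q(u)=\min_{x\in\cS}|u\T d(x)|$. For a unit vector $u$, this equals $\sin((\beta-\omega)_+)$, where $\beta$ is the angle between the center and $u^\perp$. The largest $\beta$ with $d(\xQ)\in u^\perp$ is $\vartheta$.
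\end{IEEEproof}

\begin{remark}
Corollary~\ref{cor:angle} derives cosine similarity as a selection criterion. Scan a finite pool in order of decreasing absolute cosine with the query, skip linearly dependent inputs, and stop once the query is spanned. By (iii), this maximizes the exponent among linearly independent selections. The corollary also shows the value of diversity. In (iii), the least similar demonstration that is needed sets the exponent, whereas in (iv) the most similar one does. Under a wide Gaussian prior, (ii) shows that the $1/n$ decay begins only when $\log n$ reaches $B_n^2D^2$.
\end{remark}

We now drop the prior. The exponent is given by the same formula with $h=0$, and there is no logarithmic factor.

\begin{theorem}\label{thm:minimax}
Let Assumptions 1 and 2 hold with $\cS$ finite. Then $\ell_n^*\asymp n^{-\gamma(0)}$ for all large $n$.
\end{theorem}
\begin{IEEEproof}
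The proof is given in the Appendix.
\end{IEEEproof}

The \emph{Newton polytope} $N_x$ of an input is the convex hull of $\{f(x,y):y\in\mathcal Y\}$. Let $N=\sum_{x\in\cS}N_x$ be the Minkowski sum.

\begin{corollary}\label{cor:newton}
In Theorem~\ref{thm:minimax}, $\ell_n^*\to0$ if and only if $N_{\xQ}+N'=tN$ for some polytope $N'$ and some $t>0$.
\end{corollary}
\begin{IEEEproof}
The function $s_q$ is the minimum of $\max_{k\in\mathcal K}g_k$ over the sets $\mathcal K$ of contrasts whose vectors span $d_q$. It is therefore identically infinite, or continuous and piecewise linear. Subdivide $\R^K$ into finitely many polyhedral cones on which $g_q$ and $s_q$ are linear, and check their generators. This shows that $\gamma(0)>0$ exactly when $g_q(u)=0$ implies $s_q(u)=0$ for all $q$ and $u$. Equivalently, for every $u$, each direction in the face of $N_{\xQ}$ maximizing $u$ is a direction in the face of $N$ maximizing $u$.

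This condition holds if $N_{\xQ}+N'=tN$, because faces add. Conversely, it implies that every $u$ interior to the normal cone of a vertex of $N$ selects a vertex of $N_{\xQ}$. By connectedness, that vertex is the same throughout the interior of the cone. So the normal fan of $N$ refines that of $N_{\xQ}$. By Shephard's criterion \cite{Shephard}, such a refinement is equivalent to $N_{\xQ}$ being a summand of a dilate of $N$.
\end{IEEEproof}

Finally, we give an example. Let $\cS=\{x\}$ and $f(\xQ,\cdot)=\beta f(x,\cdot)$ with $\beta>0$, so that the query is the demonstration at another temperature. Then $s_q\le g_q/\beta$. Equality holds, with both sides positive, for generic $u$ and the $q$ with the smallest gap. Hence $\ell_n^*\asymp n^{-\min\{1,\beta\}}$, and every exponent in $(0,1]$ occurs already for $K=1$.

\section{Non-Asymptotic Formula for EER}\label{sec:finite}
In this section, $n\ge0$, $K$, $m$, and the inputs are arbitrary. Define
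\[
\kappa=\max_k\|d_k\|^2_{\Lambda^{-1}},\qquad\lambda(\alpha)=\max_k\|d_k\|^2_{H(\alpha)^{-1}},
\]
where $k$ ranges over the contrasts of $x_1,\dots,x_n,\xQ$. For a prior with covariance $\Lambda^{-1}$, the number $\kappa$ is the largest variance of a logit difference. The function $\lambda$ is the largest leverage. Let
\[
\Phi=\E_\pi\phi_n,\qquad\bar\lambda=\E_\pi[\lambda\phi_n]/\Phi\le\kappa .
\]

\begin{theorem}\label{thm:finite}
If $\pi=\mathcal N(\alpha_0,\Lambda^{-1})$, then
\begin{equation}\label{eq:main}
\ell_n(\pi)\ge\frac{2\Phi}{4+9\bar\lambda},\qquad
\Bigl|\frac{\ell_n(\pi)}{\Phi}-1\Bigr|\le C(1+\kappa)\sqrt{\bar\lambda},
\end{equation}
where $C$ is a universal constant.
\end{theorem}

We use three known facts. In the first two, $\mu\propto e^{-W}$ is a probability density with $W$ smooth.
\begin{enumerate}
\item[(F1)] If $\nabla^2W\succ0$, then $\Var_\mu F\le\E_\mu\|\nabla F\|^2_{(\nabla^2W)^{-1}}$ for bounded $C^1$ functions $F$ \cite{BL}.
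\item[(F2)] If $\nabla^2W\succeq\Lambda$, then $\E_\mu[\rho\log\rho]\le\frac12\E_\mu[\rho\|\nabla\log\rho\|^2_{\Lambda^{-1}}]$ for smooth $\rho>0$ with $\E_\mu\rho=1$ \cite{BGL}.
\item[(F3)] Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem; see \cite{BL}).
\end{enumerate}

From now on, $\mu$ is the posterior of $\alpha$ and $G_y=\sqrt{Q_\alpha(y)}$. The smallest mean squared error for estimating $G=(G_y)_y$ is
\[
\cH_n(\pi)=\E\sum_y\Var_\mu G_y,
\]
where $\E$ averages over the answers, so that $\E\,\E_\mu=\E_\pi$ on functions of $\alpha$. Since $\KL(Q\|\hat Q)\ge\|Q^{1/2}-\hat Q^{1/2}\|^2$, we have $\ell_n(\pi)\ge\cH_n(\pi)$.

\begin{lemma}\label{lem:hell}
Let $\pi\propto e^{-V}$, where $V$ is smooth and convex with bounded Hessian.
\begin{enumerate}
\item[(a)] If $\nabla^2V\succeq\Lambda$, then $\cH_n(\pi)\le\Phi/2$.
\item[(b)] If $\nabla^2V\preceq\Lambda$, then $\cH_n(\pi)\ge2\Phi/(4+9\bar\lambda)$.
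\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $z(x,y)=f(x,y)-\nabla b(\alpha,x)$ be the score, and let $\tilde z=H^{-1/2}z$. A score is a convex combination of $0$ and the vectors $\pm d_k$, so $\|\tilde z\|^2\le\lambda$. Write $z_y=z(\xQ,y)$. Then $\nabla G_y=\frac12G_yz_y$, and
\begin{equation}\label{eq:grad}
\sum_y\|\nabla G_y\|^2_{H^{-1}}=\phi_n/2 .
\end{equation}
Whatever the answers are, $\mu\propto e^{-W}$ with $\nabla^2W=\nabla^2V+\sum_iJ(\alpha;x_i)$. In case (a), $\nabla^2W\succeq H$, so (F1) and~\eqref{eq:grad} prove the claim.

In case (b), $\nabla^2W\preceq H$. Consider the vector fields $v_y=H^{-1}\nabla G_y$, which are bounded together with all their derivatives. For such a field, put $\delta v=v\T\nabla W-\dv v$. Integration by parts gives $\E_\mu[F\,\delta v]=\E_\mu[v\T\nabla F]$. Apply this with $F=\delta v$, and then with $F=1$ to the field $(\nabla v)v$, where $\nabla v$ is the Jacobian. The result is
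\begin{equation}\label{eq:div}
\E_\mu(\delta v)^2=\E_\mu\bigl[v\T\nabla^2Wv+\tr\{(\nabla v)^2\}\bigr].
\end{equation}
No boundary terms arise, since $\mu$ has exponential tails and $\nabla W$ grows at most linearly. Moreover, by~\eqref{eq:grad},
\begin{equation}\label{eq:cs}
\frac\Phi2=\E\sum_y\E_\mu\bigl[(G_y-\E_\mu G_y)\,\delta v_y\bigr].
\end{equation}

It remains to bound the trace in~\eqref{eq:div}. Let $\E_i$ average over an answer to $x_i$ at a fixed $\alpha$. The derivative of $H$ in direction $v$ is the third cumulant $T[v]=\sum_i\E_i[(v\T z)zz\T]$, which satisfies $T[v']v=T[v]v'$. Differentiating $Hv_y=\nabla G_y$ thus gives $H\nabla v_y=\nabla^2G_y-T[v_y]$, a symmetric matrix. With the notation $\tilde A=H^{-1/2}AH^{-1/2}$ for matrices,
\[
\tr\{(\nabla v_y)^2\}=\bigl\|\widetilde{\nabla^2G_y}-\tilde T[v_y]\bigr\|_{\mathrm F}^2 .
\]

First, $\nabla^2G_y=G_y\bigl(\frac14z_yz_y\T-\frac12J(\alpha;\xQ)\bigr)$. When the squares are expanded and summed over $y$, the terms containing $J(\alpha;\xQ)$ cancel. Therefore
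\[
\sum_y\bigl\|\widetilde{\nabla^2G_y}\bigr\|_{\mathrm F}^2=\frac1{16}\sum_yQ_\alpha(y)\|\tilde z_y\|^4\le\frac\lambda4\cdot\frac{\phi_n}2 .
\]
Second, let $\|M\|_{\mathrm F}=1$. Because $\sum_i\E_i[\tilde z\tilde z\T]\preceq I$, the Cauchy--Schwarz inequality gives
\begin{align*}
\tr\{M\tilde T[v]\}^2&=\Bigl(\sum_i\E_i[(v\T z)\,\tilde z\T M\tilde z]\Bigr)^2\\
&\le\|v\|_H^2\cdot\lambda\sum_i\E_i\|M\tilde z\|^2\le\lambda\|v\|_H^2 .
\end{align*}
Hence $\sum_y\|\tilde T[v_y]\|_{\mathrm F}^2\le\lambda\phi_n/2$ by~\eqref{eq:grad}. The triangle inequality now yields $\sum_y\tr\{(\nabla v_y)^2\}\le\frac94\lambda\,\phi_n/2$. By~\eqref{eq:div},
\[
\E\sum_y\E_\mu(\delta v_y)^2\le\Bigl(1+\frac94\bar\lambda\Bigr)\frac\Phi2 .
\]
Applying the Cauchy--Schwarz inequality to~\eqref{eq:cs} proves (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:finite}]
Both parts of Lemma~\ref{lem:hell} apply. They give the first inequality in~\eqref{eq:main}, as well as $0\le\Phi-2\cH_n(\pi)\le\bar\lambda^{1/2}\Phi$. We must compare $\ell_n(\pi)$ with $2\cH_n(\pi)$.

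Fix the answers and $y\in\mathcal Y$. Put
\[
\bar Q_y=\E_\mu Q_\alpha(y),\quad\rho=Q_\alpha(y)/\bar Q_y,\quad\varepsilon=\E_\mu[\rho\|\tilde z_y\|^3].
\]
It suffices to prove
\begin{equation}\label{eq:ent}
\bigl|\E_\mu[\rho\log\rho]-2\Var_\mu\sqrt\rho\bigr|\le C(1+\kappa)\varepsilon .
\end{equation}
Indeed, multiply by $\bar Q_y$, sum over $y$, and average over the answers. The two terms on the left become $\ell_n(\pi)$ and $2\cH_n(\pi)$. The factor $\varepsilon$ becomes at most $2\E_\pi[\lambda^{1/2}\phi_n]\le2\bar\lambda^{1/2}\Phi$.

We begin with a third-moment bound. Let $F=\rho^{1/3}$ and let $a$ be a median of $F$. Each function $(F-a)_\pm^{3/2}$ vanishes with probability at least $1/2$, so its second moment is at most twice its variance. By (F1),
\[
\E_\mu|F-a|^3\le\tfrac92\,\E_\mu\bigl[|F-a|\,\|\nabla F\|_{H^{-1}}^2\bigr].
\]
Since $\nabla F=Fz_y/3$, H\"older's inequality gives $\E_\mu|F-a|^3\le C\varepsilon$. Since $\E_\mu F^3=1$, we also have $|a-1|^3\le\E_\mu|F-a|^3$. Thus
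\begin{equation}\label{eq:third}
\E_\mu|\rho^{1/3}-1|^3\le C\varepsilon .
\end{equation}

Next, we control large values of $\rho$. The function $Z=\log\rho$ is concave, and the probability measure $\nu=\rho\mu$ is log-concave. By (F3), $S(t)=\nu(Z>t)$ is log-concave. Consequently, $S(t)^{-1}\int_t^\infty S$ is nonincreasing where $S(t)>0$. We have $S(-1)\ge1-1/e$ and $\E_\nu Z_-\le1/e$, while (F2) gives $\E_\nu Z\le\kappa/2$. So the ratio is at most $\kappa+3$ at $t=-1$. Using this bound at $t=1$, and then~\eqref{eq:third}, we obtain
\begin{align}
\E_\mu[\rho(\log\rho-1)_+]&\le(\kappa+3)\,\E_\mu[\rho\,1\{\rho>e\}]\nonumber\\
&\le C(1+\kappa)\varepsilon .\label{eq:tail}
\end{align}

The function
\[
\rho\log\rho-\rho+1-2(\sqrt\rho-1)^2-\rho(\log\rho-1)_+
\]
is continuous on $[0,\infty)$, vanishes to third order at $1$, and is $O(\rho)$ at infinity. Its modulus is therefore at most $C|\rho^{1/3}-1|^3$. Together with~\eqref{eq:third} and~\eqref{eq:tail}, this proves~\eqref{eq:ent} with $\E_\mu(\sqrt\rho-1)^2$ in place of the variance. These two quantities differ by $(1-\E_\mu\sqrt\rho)^2$. Since $0\le1-\E_\mu\sqrt\rho\le\Var_\mu\sqrt\rho\le1$, the difference is at most $(\Var_\mu\sqrt\rho)^{3/2}$. This is at most $\varepsilon$ by (F1) and Jensen's inequality.
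\end{IEEEproof}

The criterion $r$ of \cite{Source} depends on the unknown task. When $\kappa$ is bounded, the FIMs at the prior mean suffice.

\begin{corollary}\label{cor:zero}
In Theorem~\ref{thm:finite}, $e^{-8\kappa}\le\Phi/\phi_n(\alpha_0)\le e^{8\kappa}$. Hence $\ell_n(\pi)$ and $\phi_n(\alpha_0)$ agree up to a factor that depends only on $\kappa$.
\end{corollary}
\begin{IEEEproof}
The ratio $X=P^{(\alpha_0)}(y|x)/P^{(\alpha)}(y|x)$ is a convex combination of exponentials of centered Gaussian variables with variances at most $\kappa$. By Jensen's inequality, $\E_\pi X^{\pm4}\le e^{8\kappa}$. Put $\hat w_k=w_k(\alpha)/w_k(\alpha_0)$. By H\"older's inequality, $\hat w_q^{\pm1}$ and $(\hat w_q/\hat w_k)^{\pm1}$ all have mean at most $e^{8\kappa}$. Now use the two variational formulas
\begin{align*}
w_q\|d_q\|^2_{H^{-1}}&=\min_a\Bigl\{w_q\Bigl\|d_q-\sum_ka_kd_k\Bigr\|^2_{\Lambda^{-1}}+\sum_k\frac{w_q}{w_k}a_k^2\Bigr\}\\
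&=\max_{v:\,v\T d_q=1}\bigl(\|v\|_H^2/w_q\bigr)^{-1},
\end{align*}
where $k$ ranges over the contrasts of the demonstrations. Insert the optimizers for $\alpha_0$ and take expectations, using Jensen's inequality in the second formula. Summing over $q$ proves the claim.
\end{IEEEproof}

\begin{remark}
Consider any family of candidate prompts with bounded $\kappa$. By Corollary~\ref{cor:zero}, the prompt that minimizes
\[
\tr\Bigl\{J(\alpha_0;\xQ)\Bigl(\Lambda+\sum_{i=1}^nJ(\alpha_0;x_i)\Bigr)^{-1}\Bigr\}
\]
has an EER within a constant factor of the best one, even when $n\ll K$. Moreover,~\eqref{eq:main} gives $\ell_n(\pi)/\Phi\to1$ whenever $\bar\lambda\to0$, however $K$ and $m$ grow. Unlike the bounds of \cite{Source,Ge,Lin}, these statements average over the task.
\end{remark}

\section{Conclusion}
One regularized trace of FIMs describes the optimal learning curve of ICL in softmax models. For Gaussian tasks with moderate logits, it gives the EER of every prompt up to a dimension-free factor. For confident tasks, it produces power laws in which similarity to the query determines the exponent. Two limitations remain. The $o(1)$ term in Theorem~\ref{thm:bayes} and the constants in Theorem~\ref{thm:minimax} depend on the dimension and the embeddings. Also, the results describe optimal learners, and do not assert that a trained transformer attains them.

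\appendix[Proofs of Theorems~\ref{thm:bayes} and~\ref{thm:minimax}]
We first evaluate $\phi_n$ at tasks of size $L=\log n$. Theorem~\ref{thm:bayes} then follows from Section~\ref{sec:finite} and Laplace's method. Theorem~\ref{thm:minimax} also requires an explicit learner. Throughout, $\phi_n$ is defined with $\Lambda=I$. Replacing $I$ by $tI$ changes it by a factor between $1$ and $1/t$.

\begin{lemma}\label{lem:trop}
The functions $\log\phi_n$ are Lipschitz uniformly in $n$, and $-L^{-1}\log\phi_n(Lu)\to\Gamma(u)$ uniformly on compact sets. If $\cS$ is finite, then $\phi_n(Lu)\asymp n^{-\Gamma(u)}$ uniformly in $u\in\R^K$ for all large $n$.
\end{lemma}
\begin{IEEEproof}
The gradient of $\log w_k$ is a sum of two scores, so it is uniformly bounded. By~\eqref{eq:fim} and~\eqref{eq:phi}, this gives the Lipschitz property. It therefore suffices to prove convergence at a fixed $u$. Since $w_q(Lu)\asymp n^{-g_q(u)}$, we must show that $H=H(Lu)$ satisfies
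\begin{equation}\label{eq:lev}
\|d_q\|^2_{H^{-1}}=\max_{v\ne0}\frac{(v\T d_q)^2}{\|v\|_H^2}=n^{-(1-s_q(u))_++o(1)} .
\end{equation}
In the next two paragraphs, $C$ may depend on $u$ and $\theta$.

Let $\theta=0$ or $0<\theta<s_q(u)$. Then $d_q\notin U_\theta(u)$, so some $v\perp U_\theta(u)$ has $v\T d_q=1$. Every contrast of a demonstration with $v\T d_k\ne0$ has weight at most $Cn^{-\theta}$. Hence $\|v\|_H^2\le C(1+n^{1-\theta})$, which gives the lower bound in~\eqref{eq:lev}.

Let $\theta>s_q(u)$. Choose contrasts $k_j$ of inputs in $\cS$, with gaps below $\theta$, whose vectors form a basis of $U_\theta(u)$. On a small neighborhood $\mathcal O_j\subseteq\cS$ of the input of $k_j$, the same pair of answers still has gap below $\theta$. Its vector therefore lies in $U_\theta(u)$, and it is close to $d_{k_j}$. Let $\bar d_j$ be the average of these vectors over the demonstrations in $\mathcal O_j$. By Assumption 2, there are at least $n/C$ of them for large $n$. Each has weight at least $n^{-\theta}/C$, so
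\[
(v\T\bar d_j)^2\le Cn^{\theta-1}\|v\|_H^2\quad\text{for all }v.
\]
For small enough neighborhoods, the $\bar d_j$ form a basis of $U_\theta(u)$ in which $d_q$ has bounded coordinates. Thus $\|d_q\|^2_{H^{-1}}\le Cn^{\theta-1}$. Together with $H\succeq I$, this proves~\eqref{eq:lev}.

If $\cS$ is finite, take $\theta=s_q(u)$ in both arguments. This is possible because $d_q$ is spanned by the contrasts with $g_k(u)\le\theta$ and not by those with $g_k(u)<\theta$. When $s_q=\infty$, only the first argument is needed, with $\theta=1$. Finitely many sets of contrasts occur, so the constants are uniform in $u$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bayes}]
(i) Write $\gamma=\gamma(h)$. Let $V$ be the convolution of $h$ with a smooth compactly supported probability density. Since $h$ is convex and Lipschitz, $V$ is smooth and convex, $|V-h|\le C$, and $\nabla^2V\preceq CI$. Let $\pi_0\propto e^{-V}$.

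Take $R=AL$, with the constant $A$ so large that $\pi$ and $\pi_0$ eventually put mass at most $n^{-2}$ outside the ball $\mathcal B=\{\|\alpha\|\le R\}$. On $\mathcal B$, we have $\pi/\pi_0=n^{o(1)}$ uniformly. Substitute $\alpha=Lu$ and use Lemma~\ref{lem:trop}, together with $\phi_n\le C$ and $\gamma\le1$. This gives
\begin{equation}\label{eq:laplace}
\E_{\pi_0}\phi_n=n^{-\inf_u\{h(u)+\Gamma(u)\}+o(1)}=n^{-\gamma+o(1)}.
\end{equation}

If two priors satisfy $\pi'\le M\pi''$ on $\mathcal B$, then
\begin{equation}\label{eq:compare}
\cH_n(\pi')\le M\cH_n(\pi'')+2\pi'(\mathcal B^c).
\end{equation}
To see this, estimate $G$ by its posterior mean under $\pi''$, whose squared error never exceeds $2$. Lemma~\ref{lem:hell}(b) with $\Lambda=CI$ gives $\cH_n(\pi_0)\ge\E_{\pi_0}\phi_n/C$. By~\eqref{eq:laplace} and~\eqref{eq:compare}, $\cH_n(\pi)\ge n^{-\gamma-o(1)}$.

For the reverse bound, let $\pi_1\propto\pi_0\exp(-\|\alpha\|^2/(2R^2))$. For large $n$, we have $\pi_1\le2\pi_0$ everywhere and $\pi_0\le2\pi_1$ on $\mathcal B$. Lemma~\ref{lem:hell}(a) with $\Lambda=R^{-2}I$ gives $\cH_n(\pi_1)\le R^2\E_{\pi_0}\phi_n$. Another use of~\eqref{eq:compare} shows that $\cH_n(\pi)=n^{-\gamma+o(1)}$.

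It remains to pass to $\ell_n(\pi)$. Define $\bar Q_y$ and $\rho\le1/\bar Q_y$ as in the proof of Theorem~\ref{thm:finite}. If $\bar Q_y\ge n^{-2}$, use
\[
\rho\log\rho-\rho+1\le C\bigl(1+(\log\rho)_+\bigr)(\sqrt\rho-1)^2
\]
and $\E_\mu(\sqrt\rho-1)^2\le2\Var_\mu\sqrt\rho$. Otherwise, use $\bar Q_y\E_\mu[\rho\log\rho]\le\bar Q_y\log(1/\bar Q_y)\le2Ln^{-2}$. It follows that
\[
\cH_n(\pi)\le\ell_n(\pi)\le CL\,\cH_n(\pi)+2mLn^{-2},
\]
which proves (i).

(ii) Apply Theorem~\ref{thm:finite} with $\Lambda=B_n^{-2}I$, for which $\kappa=O(L)$. It gives $\ell_n(\pi_n)=n^{o(1)}\E_{\pi_n}\phi_n$. Uniformly on compact sets of $u$, the prior density at $Lu$ is $n^{-\tau\|u\|^2/2+o(1)}$. The argument for~\eqref{eq:laplace} now yields~\eqref{eq:gauss}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:minimax}]
Write $\gamma=\gamma(0)$. Apply Theorem~\ref{thm:finite} to $\pi=\mathcal N(\alpha_0,I)$. Since $\log\phi_n$ is uniformly Lipschitz, $\ell_n^*\ge\ell_n(\pi)\ge\phi_n(\alpha_0)/C$. Taking the supremum over $\alpha_0$ and using Lemma~\ref{lem:trop} gives $\ell_n^*\ge n^{-\gamma}/C$.

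If $\gamma=0$, the uniform distribution on $\mathcal Y$ has EER at most $\log m$. Assume now that $\gamma>0$. Then each $s_q$ is finite and $g_q\ge\gamma s_q$. We claim that, for all $\alpha,\alpha'$ and $\epsilon>0$, the inequality
\begin{equation}\label{eq:close}
\sum_{x\in\cS}\bigl\|P^{(\alpha)}(\cdot|x)^{1/2}-P^{(\alpha')}(\cdot|x)^{1/2}\bigr\|^2\le\epsilon^2
\end{equation}
implies
\begin{equation}\label{eq:holder}
\bigl\|Q_\alpha^{1/2}-Q_{\alpha'}^{1/2}\bigr\|^2\le C\epsilon^{2\gamma}.
\end{equation}
We may assume that $\epsilon$ is small. Let $\Delta=\alpha'-\alpha$ and $\alpha_t=\alpha+t\Delta$ for $t\in[0,1]$.

Fix $x\in\cS$ and write $P_t=P^{(\alpha_t)}(\cdot|x)$. Then $P_t$ is proportional to $P_0^{1-t}P_1^t$, and the normalizer is at least $\sum_y\min\{P_0(y),P_1(y)\}\ge1-\epsilon\ge1/2$. So $P_t\le2\max\{P_0,P_1\}$. If $P_t(y)\ge w\ge8\epsilon^2$, then the larger of $\sqrt{P_0(y)}$ and $\sqrt{P_1(y)}$ is at least $\sqrt{w/2}\ge2\epsilon$, and the two differ by at most $\epsilon$. Hence $|\log(P_1(y)/P_0(y))|\le6\epsilon/\sqrt w$. For a contrast $k$ of $x$, we conclude that
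\[
w_k(\alpha_t)\ge w\ge8\epsilon^2\quad\Longrightarrow\quad|d_k\T\Delta|\le12\epsilon/\sqrt w .
\]
Let $s=s_q(\alpha_t)$. The vector $d_q$ is a combination, with bounded coefficients, of vectors $d_k$ with $w_k(\alpha_t)\ge e^{-s}/C$. Therefore
\[
\min\{1,(d_q\T\Delta)^2\}\le\min\{1,C\epsilon^2e^s\}\le C\epsilon^{2\gamma}e^{\gamma s}.
\]
Since $w_q(\alpha_t)\le Ce^{-\gamma s}$, it follows for all $q$ and $t$ that
\begin{equation}\label{eq:pair}
w_q(\alpha_t)\min\{1,(d_q\T\Delta)^2\}\le C\epsilon^{2\gamma}.
\end{equation}

Let $y_0$ be a mode of $Q_\alpha$ and put $p_t=Q_{\alpha_t}(y_0)$. Call $y$ \emph{steady} if $|(f(\xQ,y)-f(\xQ,y_0))\T\Delta|\le1$. A steady answer has $Q_{\alpha_t}(y)\le ep_t$. By~\eqref{eq:pair}, every other answer has $Q_{\alpha_t}(y)\le C\epsilon^{2\gamma}/p_t$. Thus
\[
1\le m\bigl(ep_t+C\epsilon^{2\gamma}/p_t\bigr).
\]
For small $\epsilon$, this excludes $p_t=1/(2em)$. Since $p_0\ge1/m$, continuity gives $p_t>1/(2em)$ on $[0,1]$.

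Now compare the vectors $(Q_{\alpha_t}/p_t)^{1/2}$ at $t=0$ and $t=1$. In a steady coordinate with contrast $q=\{y,y_0\}$, the squared difference is at most $Cw_q(\alpha)(d_q\T\Delta)^2$, and it is zero if the contrast vector vanishes. In every other coordinate, both squares are at most $C\epsilon^{2\gamma}$. By~\eqref{eq:pair}, the squared distance between the two vectors is at most $C\epsilon^{2\gamma}$. Both have norm at least $1$, so normalizing them does not increase their distance. This proves~\eqref{eq:holder}.

Finally, we construct the learner. Let $\hat P_x$ be the empirical distribution of the answers to $x$. Choose $\hat\alpha$ that minimizes $\sum_x\|\hat P_x^{1/2}-P^{(\hat\alpha)}(\cdot|x)^{1/2}\|^2$ up to an error of $1/n$. For a binomial proportion $\hat p$ with mean $p$ and $n'$ trials,
\[
(\sqrt{\hat p}-\sqrt p)^4\le\min\{(\hat p-p)^2,(\hat p-p)^4/p^2\}.
\]
Using the first term if $p\le1/n'$ and the second otherwise, the mean is at most $4/n'^2$. Let $\epsilon^2$ be the left side of~\eqref{eq:close} for $\alpha'=\hat\alpha$. Assumption 2 and the triangle inequality give $\E_\alpha\epsilon^4\le C/n^2$, uniformly in $\alpha$.

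Put $\eta=n^{-\gamma}$ and $\hat Q=(1-\eta)Q_{\hat\alpha}+\eta/m$. By~\eqref{eq:holder}, the vector $\xi=Q_\alpha^{1/2}-\hat Q^{1/2}$ satisfies $\|\xi\|^2\le C(\epsilon^{2\gamma}+\eta)$. Hence $\E_\alpha\|\xi\|^4\le C\eta^2$. Bounding the divergence by the $\chi^2$ divergence gives
\begin{align*}
\KL(Q_\alpha\|\hat Q)&\le\sum_y\frac{\xi_y^2\bigl(2\hat Q(y)^{1/2}+\xi_y\bigr)^2}{\hat Q(y)}\\
&\le8\|\xi\|^2+\frac{2m}\eta\|\xi\|^4 .
\end{align*}
The expectation is at most $C\eta=Cn^{-\gamma}$, as required.
\end{IEEEproof}

\end{document}
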